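# FAST BYZANTINE-RESILIENT SGD LETS THE BYZANTINES CHOOSE THE STATIONARY POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Byzantine-resilient stochastic gradient descent (SGD) promises a stationary point of a nonconvex function, but does not say which one. We ask who chooses it. If an $\alpha$-fraction of the workers is Byzantine, the fusion center can keep the choice at a speedup of order $1/\alpha$ by listening to a random committee. We prove that, for small target error and up to logarithmic factors, every greater speedup hands the choice to the Byzantines, even if the center has stochastic gradients of its own. For each such algorithm there is an instance on which they can send the output to any of exponentially many regions, at mutual distances comparable to the diameter of the stationary set. On another instance, the algorithm achieves 99% of the possible descent when nobody misbehaves and at most 1% under attack. The Byzantines send only genuine sample gradients.

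***Index Terms*—** Byzantines, nonconvex optimization, lower bounds, fingerprinting

## 1. INTRODUCTION

In distributed SGD, a fusion center (FC) collects gradients from $w$ workers, an $\alpha$-fraction of which may be Byzantine. For a nonconvex objective $f$, resilience usually means that the FC still finds an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|^2\le\epsilon$. Bulusu, Khanduri, Sharma and Varshney [1] give the FC one stochastic gradient $\nabla_{0,t}$ of its own per iteration, and filter worker $i$ by the statistic $\sum_t\langle\nabla_{0,t},\nabla_{i,t}\rangle$. They state the dimension-independent iteration bound

$$T=\tilde O\Big(\frac1{w\epsilon^2}+\frac{\alpha^2}{\epsilon^2}\Big).\tag{1}$$

This is a speedup of about $\min\{w,\alpha^{-2}\}$ over the FC working alone.

The statistic tests whether a message points downhill, and it ignores sideways motion. Suppose that no sample function depends on the unit direction $e$, and let $v$ be the noise bound. A worker that sends $\nabla f(x_t)+ve$ has the statistic of a noiseless worker, yet it pushes the iterate along $e$ in every iteration. For a nonconvex function, sideways motion can decide which stationary point is reached.

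A better filter would catch this particular drift. Can some filter, helped by the FC's trusted gradients, keep the speed (1) and also deny the Byzantines the choice of the solution? We show that none can, and we locate the speedup at which the choice changes hands.

**Related Work:** The factor $1/w+\alpha^2$ goes back to the convex analysis in [2]. Allen-Zhu et al. [3] prove (1) without a trusted gradient and also treat approximate local minima. Rates under bounded variance and complexity lower bounds appear in [4, 5]. The nonconvex guarantees in these works do not distinguish among the points that meet the stopping criterion.

Attacks on particular aggregation or training rules are given in [6, 7, 8]. Undetectable backdoors planted by a malicious trainer are constructed in [9]. The closest attack on general protocols that we know is due to Mahloujifar, Mahmoody and Mohammed [10]. It raises the probability of an outcome from $p$ to about $p^{1-\alpha}$. It applies to every task, but leaves a rare outcome rare. Our attack uses worst-case tasks and makes rare outcomes almost certain, against an FC with private coins and private data.

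Our tracing argument adapts fingerprinting [11, 12] in its score form [13]. Voitovych et al. [14] use fingerprinting to count the traceable samples in stochastic convex optimization. Chains of hidden directions, with noise gated to the current link, come from [15, 16]. The new task here is to trace the output when the FC queries adaptively and may use the workers merely as hints for its own computation. We also turn the resulting faint correlation into a large change in position and in value.

**Contributions:**

- Every algorithm whose speedup exceeds $1/\alpha$ by a logarithmic factor lets the Byzantines select among exponentially many distant regions (Theorem 4.1).
- With one more logarithmic factor, they can deprive it of almost all of its descent (Theorem 4.2).
- A random committee shows that the threshold $1/\alpha$ is correct (Proposition 4.3). The rate (1) lies beyond this threshold.

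### 1.1. Outline and Notations

Section 2 gives the model, Section 3 builds the instance and the attack, and Section 4 proves the main results. Section 5 lists what remains open.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Norms are Euclidean. The constants in $O(\cdot)$ and $\asymp$ are absolute. A variable $X$ is $I$-subgaussian if $\mathbb Ee^{\tau X}\le e^{\tau^2I/2}$ for all real $\tau$.

## 2. SYSTEM MODEL

We use the model of [1]. An *instance* is a distribution $\mathfrak D$ over functions $f_s:\mathbb R^d\to\mathbb R$. Its mean $f$ has an $L$-Lipschitz gradient, and

$$f(0)-\inf f\le\Delta,\qquad\|\nabla f_s-\nabla f\|\le v,\qquad\|\nabla f_s\|\le M:=v+\sqrt{L\Delta}.$$

In iteration $t=0,\dots,T-1$, the FC broadcasts $x_t$. Each normal worker returns $\nabla f_s(x_t)$ for a fresh $s\sim\mathfrak D$. So does the FC, which we call node $0$. A fixed set $B$ of $\alpha w\ge1$ workers is Byzantine.

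An *algorithm* is any randomized rule, defined in every dimension, for choosing the points $x_t$ and the output $\tilde x=x_T$ from the past. A run is *honest* if all workers behave normally. An algorithm is *$(\epsilon,\delta)$-successful* if, on every instance, its honest run returns an $\epsilon$-stationary point with probability at least $1-\delta$. We assume nothing about its behavior under attack.

**Problem Formulation:** SGD run by the FC alone takes on the order of

$$T_1=L\Delta v^2/\epsilon^2$$

iterations, and we call $T_1/T$ the *speedup*. Put $\ell=\log(e+T_1)$. Fix $0<\delta\le1/100$ and integers $h\in[w]$ and $J\ge1$. Here $h\ell$ measures the speedup and $J$ is the number of targets. We assume

$$T\le\frac{T_1}{Ch\ell},\qquad \frac{v^2}{\epsilon}\ge Ch\ell,\qquad \frac{L\Delta}{\epsilon}\ge\frac{Cw^3}{\delta h^2}\log(2w)\log\frac{wJT}{\delta},\tag{2}$$

where $C$ is a sufficiently large absolute constant. The last two conditions say that $\epsilon$ is small. They permit $J$ to be exponential in $1/\epsilon$.

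## 3. THE STEERING ATTACK

The objective leads the algorithm through $K$ forks. At fork $k$ it must round an unknown angle $\theta_k$ to one of two neighboring grid points. When $T$ is small, no group of $h$ nodes learns enough about the angles. The roundings must therefore be correlated with the sampling noise of at least $h$ workers. One of these workers is probably Byzantine and has selected its noise in advance.

**Coordinates:** Let $\Sigma=\{0,\pi/3,\dots,5\pi/3\}$. The coordinates are divided into $N$ *levels*, and each level into *cells*.

- *Symbol level* $k\in[K]$ has the six cells $(k,j)$, $j\in\Sigma$.
- *Word level* $K+n$, for $n\in[2K]$, has one cell for each word in $\Sigma^n$. We write $\bar n=\min\{n,K\}$.
- Each *bonus level* $k>3K$ has one cell, also denoted $k$.

We use three versions, with $N=K$, $N=3K$ and $N=400K$.

Cell $b$ has a block of coordinates $x_b\in\mathbb R^{D_b}$ and a unit *codeword* $u_b\in\{\pm D_b^{-1/2}\}^{D_b}$. Symbol cells have $D_b=D$, and all other cells have $D_b=D'$. Let $x^k$ collect the blocks of level $k$.

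For a small constant $\kappa$, set $\kappa_b=\kappa/3$ for symbol cells and $\kappa_b=\kappa':=6^{-K}\kappa$ for the others. Then $\sum_b\kappa_b^2\le\kappa^2$ on each level. Define

$$y_b=\langle x_b,u_b\rangle,\qquad z_b=(y_b-\kappa_b)_+,\qquad r_k^2=\sum_{b\text{ in level }k}z_b^2 .$$

For $K<n\le2K$, draw a word $b\in\Sigma^n$ with probability $z_b^2/r_{K+n}^2$, and let $\nu_{x,n}$ be the law of its first $K$ letters. If $r_{K+n}=0$, let $\nu_{x,n}$ be uniform.

**Samples:** For an angle $\theta$, let $p_j(\theta)=(1-3|\theta-j|/\pi)_+$, with distance measured on the circle. At most two of these weights are nonzero, and they sum to one.

Given angles $\theta_1,\dots,\theta_K$ and a number $V\ge2$, a sample is $s=(\xi_1,\dots,\xi_K)$, where $\xi_k=(\xi_{k,j})_{j\in\Sigma}$. All its coordinates are independent. Each coordinate of $\xi_{k,j}$ equals $\pm V$ times the corresponding coordinate of $u_{k,j}$, with probabilities $(1\pm p_j(\theta_k)/V)/2$. Thus $\mathbb E\xi_{k,j}=p_j(\theta_k)u_{k,j}$.

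**Objective:** Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Let $W(0)=0$ and $W'(\rho)=\min\{2(\rho-1)_+,6\}$. Define the activity, potential and gate of level $k$ by

$$a_k=\chi(\|x^k\|)\,r_k^2,\qquad U_k=W(\|x^k\|)-a_k/2,$$

$$G_k=\chi(\|x^k\|)\,\chi(32a_k)\,\chi\Big(256\sum_{l<k}(\tfrac14-a_l)_+^2\Big).$$

If $G_k>0$, then $a_k<1/8$ and $a_l>1/8$ for all $l<k$. So at most one gate is positive at any point. The other gates are at a minimum, so their gradients vanish too.

We need an approximation to the product $yy'$ that vanishes near the origin:

$$q(y,y')=\tfrac14\big[(|y+y'|-2\kappa')_+^2-(|y-y'|-2\kappa')_+^2\big].$$

Its gradient is $1$-Lipschitz, and $\partial q/\partial y'\ge y-2\kappa'$. Fix a set $\mathcal M\subseteq\Sigma^K$, and put $y_\emptyset=1$ for the empty word. The *pulls* are

$$P_k=\langle\xi_k,x^k\rangle\quad(k\le K),\qquad P_{K+n}=\sum_{j\in\Sigma}z_{\bar n,j}^2\sum_{b\in\Sigma^{n-1}}q(y_b,y_{bj})\quad(n\le 2K),$$

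$$P_{3K+1}=\chi\big(7\nu_{x,2K}(\mathcal M)\big)\,y_{3K+1},\qquad P_k=y_k\quad(k>3K+1).$$

Finally, for a small constant $\mu$, let

$$F_s=\sum_{k\le N}U_k-\mu\sum_{k\le N}G_kP_k,\qquad F=\mathbb E_sF_s .$$

The angles enter only through the law of $s$. The set $\mathcal M$ matters only when there are bonus levels.

**Lemma 3.1.** *There are absolute constants $\mu,\kappa,C_1$ with the following properties.*

*(a) We have $F(0)=0$, $U_k\ge-1$ and $|F-\sum_kU_k|\le1$. The gradient of $F$ is $C_1$-Lipschitz, and*

$$-\inf F\le C_1K,\qquad\|\nabla F\|\le C_1\sqrt K,\qquad\|\nabla F_s-\nabla F\|\le C_1V.$$

*(b) Suppose that $N\le3K$ or $\mathcal M=\emptyset$. If $\|\nabla F(x)\|\le\mu^2$, then every level has $\|x^k\|<3$, $r_k\ge1$ and $U_k\le-0.996$.*

*Proof.* (a) Call a function *regular* if its value, its gradient and the local Lipschitz constant of its gradient are $O(1)$, uniformly over $\kappa\le1/4$. Each $a_k$ is regular. The terms of $H=\sum_{l<k}(1/4-a_l)_+^2$ use disjoint coordinates, so $\nabla H$ is $O(1)$-Lipschitz and $\|\nabla H\|^2=O(H)$. Since $\chi(256H)$ vanishes for $H\ge1/64$, the gate $G_k$ is regular.

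The mean pull $\bar P_k=\mathbb E_sP_k$ involves at most three levels, none later than $k$. Near the support of $G_k$, these levels have norm at most $5$, and the earlier ones have $r_l^2\ge1/16$. Hence $\bar P_k$ is regular there. For word levels, this uses that the terms $q(y_b,y_{bj})$ with fixed $j$ involve disjoint coordinates, and that $q$ and $\nabla q$ vanish at zero.

Only one term of $\Pi=\sum_kG_k\bar P_k$ contributes at each point. So $|\Pi|$, $\|\nabla\Pi\|$ and the Lipschitz constant of $\nabla \Pi$ are at most an absolute constant $C_0$. Set $\kappa=(C_0+1)\mu$, and take $\mu$ so small that

$$\kappa\le10^{-4},\qquad64\kappa^2+\mu^2<\mu/8.$$

The potentials $U_k$ use disjoint coordinates, and their gradients are $O(1)$ in norm and $O(1)$-Lipschitz. For $\rho=\|x^k\|\le4$ we have $U_k\ge(\rho-1)_+^2-\rho^2/2\ge-1$, and for $\rho>4$ we have $U_k\ge0$. Together with $\|\xi_k\|=\sqrt6V$, these facts give (a).

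(b) Each level satisfies $\|\nabla U_k\|\le\mu^2+C_0\mu\le\kappa$. Fix a level and write $\rho=\|x^k\|$, $r=r_k$ and $Z=\sum_bz_bu_b$, so that $\|Z\|=r\le\rho$.

For $3\le\rho\le4$, the radial derivative of $U_k$ is at least $2(\rho-1)-\rho\ge1$. For $\rho>4$ it equals $6$. Thus $\rho<3$, and

$$\nabla U_k=\gamma x^k-Z,\qquad\gamma=2(1-1/\rho)_+ .$$

It follows that $|\gamma\rho-r|\le\kappa$ and $\gamma\le r+\kappa$. Also $\langle x^k,Z\rangle\le r(r+\kappa)$, so taking the inner product of the gradient with $Z$ gives

$$r-\gamma(r+\kappa)\le\kappa.\tag{3}$$

There are two cases.

- If $r\le1/2$, then (3) gives $r-\frac34(r+\kappa)\le\kappa$. Hence $r\le7\kappa$ and $\gamma\le8\kappa$.
- If $r>1/2$, then (3) gives $\gamma\ge1-4\kappa$, so $\rho\ge2-8\kappa$. From $|2(\rho-1)-r|\le\kappa$ and $r\le\rho$ we get $\rho\le2+\kappa$ and $r\ge2-17\kappa$. Hence $r\ge1$ and $U_k\le-1+37\kappa\le-0.996$.

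It remains to exclude the first case. Let $k$ be the first level in that case. Then $G_k=1$ near $x$. We choose a unit vector $e$, a nonnegative combination of the codewords of level $k$, with $\partial_e\bar P_k\ge1/8$.

On a symbol level, take $e=u_{k,j}$ with $p_j(\theta_k)\ge1/2$. On a bonus level, take its codeword. On word level $k=K+n$, pick $j$ with $z_{\bar n,j}^2\ge1/6$. If $n=1$, take the codeword of the word $j$. If $n>1$, take $e=\sum_{b\in\Sigma^{n-1}}(z_b/r_{k-1})u_{bj}$, which gives

$$\partial_e\bar P_k\ge\frac16\sum_b\frac{z_b}{r_{k-1}}(z_b-\kappa')\ge\frac{r_{k-1}-\kappa}{6}\ge\frac18 .$$

In every case $\langle Z,e\rangle\ge0$ and $\langle x^k,e\rangle\le r+\kappa\le8\kappa$. Therefore $\partial_eF\le64\kappa^2-\mu/8<-\mu^2$, a contradiction. □

**Scaling:** We may assume $C_1\ge1$. Put

$$\lambda=\frac{C_1\sqrt\epsilon}{\mu^2L},\qquad K=\Big\lfloor\frac{\Delta}{L\lambda^2}\Big\rfloor,\qquad V=\frac v{L\lambda},\qquad f_s(x)=\frac{L\lambda^2}{C_1}F_s(x/\lambda).$$

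By Lemma 3.1(a), this is an instance. Its $\epsilon$-stationary points correspond to the points with $\|\nabla F\|\le\mu^2$. From now on we work with $F$ and call those points *stationary*.

Take $D=\lceil C_2\ell\rceil$ for a large absolute constant $C_2$, and define

$$I=\frac{8D}{V^2},\qquad\beta=\frac{\delta}{10wJT}.$$

Since $K\asymp L\Delta/\epsilon$ and $V^2\asymp v^2/\epsilon$, assumption (2) gives

$$TI\le\frac K{1024h},\qquad I\le\frac1{1024h},\qquad K\ge\frac{C'w^3}{\delta h^2}\log(2w)\log\frac1\beta,\tag{4}$$

where $C'$ is as large as we wish. In particular $V\ge2$.

**Hidden Cells:** Draw the codewords $u$ and the angles $\theta$ independently and uniformly. The following cells are *hidden*:

- symbol cells $(k,j)$ with $p_j(\theta_k)=0$;
- words having, at some position $n$, a letter $j$ for which $(\bar n,j)$ is hidden;
- all bonus cells.

A point is *tame* if $|y_b|<\kappa_b$ for every hidden cell whose level has norm at most $4$. A word $Y\in\Sigma^K$ is *admissible* if no cell $(k,Y_k)$ is hidden. In that case $\cos(Y_k-\theta_k)>1/2$ for all $k$.

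**Lemma 3.2.** *Suppose that $N\le3K$ or $\mathcal M=\Sigma^K$. For a suitable $D'=\ell e^{O(K)}$, all points $x_0,\dots,x_T$ of an honest run are tame with probability at least $1-\delta$.*

*Proof.* Let $F_s^\circ$ be $F_s$ with the hidden codewords replaced by zero and with $s$ unchanged. We claim that $F_s=F_s^\circ$ near every tame point.

The activities agree there, and hence so do the potentials and the gates. A gate vanishes locally if its own level or an earlier one has norm above $4$. Otherwise, consider the pull term of a hidden word $bj$ of length $n$. Either $(\bar n,j)$ is hidden, so that $z_{\bar n,j}=0$, or both $b$ and $bj$ are hidden, so that $q(y_b,y_{bj})=0$. Finally, the first bonus pull is identically zero, and the later bonus gates vanish because $a_{3K+1}=0$. This proves the claim.

Given $\theta$, the law of the samples does not involve the hidden codewords. The run on $F_s^\circ$ is therefore independent of them. By Hoeffding's inequality, a given point of that run violates tameness at a given cell with probability at most $2\exp(-D_b\kappa_b^2/32)$. Since $K,T,1/\delta\le T_1$, a union bound makes the total at most $\delta$ for large $C_2$ and the stated $D'$. Outside this event, the runs on $F_s^\circ$ and $F_s$ coincide by induction. □

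**Attack Rule:** At any point, $\nabla F_s$ depends on at most one $\xi_k$, the one whose gate is positive. We can thus generate an honest run by giving each node $i$ independent *tapes* $\xi_{i,k,1},\xi_{i,k,2},\dots$ of copies of $\xi_k$. Whenever $G_k(x_t)>0$ with $k\le K$, every node reads the next entry of its tape $k$.

Let $\phi=c_0h/(w\log 2w)$, where the absolute constant $c_0$ is so small that $\phi\le1$ and $\phi\log(2e/\phi)\le h/(2w)$. Put $R=\lceil T/(\phi K)\rceil$. By (4), $RI\le1/(512h\phi)$.

---

**Algorithm 1** Steering with a key

1. Choose $B$ uniformly among the sets of $\alpha w$ workers.
2. Before the run, draw a *key*: the first $R$ entries of every tape of every worker in $B$, from their correct law.
3. During the run, each Byzantine follows the protocol. It reads the key entries first and fresh entries afterwards.

---

The Byzantines know the instance, but during the run they see only the broadcasts. Averaged over the key, the attacked run has exactly the law of an honest run. Their power comes from preparing several keys and deciding which one to use.

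The *score* of an entry on tape $k$ is $\sigma_k(\xi)=\partial_{\theta_k}\log\mathbb P(\xi_k=\xi\mid u,\theta)$. For almost every $\theta_k$, it is a sum of $2D$ independent centered terms, each bounded by $2/V$. So it is $I$-subgaussian. For $Y\in\Sigma^K$, define

$$\Phi_i(Y)=\sum_{k\le K}\sin(Y_k-\theta_k)\sum_{n\le R}\sigma_k(\xi_{i,k,n}).$$

A key *marks* $Y$ if its entries give $\Phi_i(Y)>K/(16w)$ for some $i\in B$.

**Lemma 3.3.** *Fix $\mathcal M$ in advance. Let $Y\in\Sigma^K$ be computed from the codewords, the points $x_0,\dots,x_T$ and independent coins.*

*(a) A key that is drawn independently given $(u,\theta,B)$, and is not used in the run, marks $Y$ with probability at most $w\beta$.*

*(b) For a run attacked with a random key, there is an event $\mathcal E$ of probability at least $1-2\delta$, not depending on the rule or the coins for $Y$, such that*

$$\mathbb P(\mathcal E,\ Y\text{ is admissible and not marked by the key})\le(1-\alpha)^h+2w\beta .$$

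*Proof.* (a) Given $u,\theta,B$ and $Y$, the variable $\Phi_i(Y)$ is $KRI$-subgaussian. It exceeds $K/(16w)$ with probability at most

$$\exp\Big(-\frac K{512w^2RI}\Big)\le\exp\Big(-\frac{Kh\phi}{w^2}\Big)\le\beta.\tag{5}$$

Now sum over $i\in B$.

(b) We may draw all tapes, run honestly, and choose $B$ last. Let $\mathcal C$ be the set of workers whose own tapes give $\Phi_i(Y)>K/(16w)$. If $|\mathcal C|\ge h$, then $B$ misses $\mathcal C$ with probability at most $(1-\alpha)^h$. It suffices to prove

$$\mathbb P(\mathcal E,\ Y\text{ admissible},\ |\mathcal C|<h)\le2w\beta.\tag{6}$$

Let $S_{i,k}$ be the total score of the entries that node $i$ reads from tape $k$. Let $S'_{i,k}$ be the part due to entries after the $R$-th. Put $S_k=\sum_{i=0}^wS_{i,k}$ and $\psi_k=\sin(Y_k-\theta_k)$.

*Step 1: the total correlation is large.* Let $\mathcal R$ consist of the codewords, all coins and all entries read. It determines $Y$. Which tape is read next depends only on the codewords, the coins and the earlier entries. Hence, given $\mathcal R$, the angles are independent, and $\theta_k$ has density proportional to the likelihood $\Lambda_k$ of the entries read at level $k$.

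The function $\Lambda_k$ is positive, Lipschitz and periodic, and $S_k=\Lambda_k'/\Lambda_k$. Integrating the derivative of $\sin(Y_k-\theta)\Lambda_k(\theta)$ around the circle shows that the variables

$$X_k=\cos(Y_k-\theta_k)-\psi_kS_k$$

are centered given $\mathcal R$. They are also independent given $\mathcal R$.

By Cauchy–Schwarz, $\sum_kX_k^2\le Q:=\sum_k(1+S_k^2)$. Given $(u,\theta)$, each $S_k$ is a sum of martingale differences, so

$$\mathbb EQ\le K+(w+1)TI\le2Kw/h.$$

By Markov's inequality, the event $\mathcal E_1=\{Q+\mathbb E[Q\mid\mathcal R]\le4Kw/(h\delta)\}$ has probability at least $1-\delta$.

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. Applied to each $\tau X_k$ given $\mathcal R$, it yields

$$\mathbb E\exp\Big(\tau\sum_kX_k-\frac{\tau^2}2\big(Q+\mathbb E[Q\mid\mathcal R]\big)\Big)\le1.$$

Optimizing over $\tau$, we get

$$\mathbb P\Big(\mathcal E_1,\ \sum_kX_k\ge K/8\Big)\le e^{-Kh\delta/(512w)}\le\beta.$$

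So on $\mathcal E_1$, outside an event of probability $\beta$, an admissible $Y$ satisfies

$$\sum_k\psi_kS_k>3K/8.\tag{7}$$

*Step 2: small groups and late entries contribute little.* Fix a nonempty set $A$ of nodes and a vector $c\in\{0,\pm1\}^K$. Given $(u,\theta)$, the sum $\sum_kc_k\sum_{i\in A}S_{i,k}$ consists of $T$ martingale differences, each conditionally $|A|I$-subgaussian. By (4), it exceeds $K/16$ with probability at most $e^{-2Kh/|A|}$. The same holds with $S'$ in place of $S$.

Let $\mathcal E_2$ be the event that

$$\sum_k\Big|\sum_{i\in A}S_{i,k}\Big|\le\frac K{16}\quad\text{for all }A\subseteq\{0,\dots,w\}\text{ with }|A|\le h.$$

It fails with probability at most $2^{w+1+K}e^{-2K}\le e^{-K/2}$.

Let $\mathcal E_3$ be the event that

$$\sum_k\Big|\sum_{i\in A}S'_{i,k}\Big|\le\frac K{16}\quad\text{for all }A\subseteq[w].$$

At most $T/R\le\phi K$ levels are read more than $R$ times. We therefore need only vectors $c$ with at most $\phi K$ nonzero entries. So $\mathcal E_3$ fails with probability at most

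$$2^w(2e/\phi)^{\phi K}e^{-2Kh/w}\le e^{-Kh/w}.$$

By (4), the event $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1-2\delta$.

*Step 3: counting.* Given $\mathcal R$ and $\theta$, the unread entries are independent and have their original law. As in (5), outside an event of probability $w\beta$, they contribute at least $-K/(16w)$ to every $\Phi_i(Y)$.

Suppose that this holds, that $\mathcal E$ holds and that $|\mathcal C|<h$. We split $\sum_k\psi_kS_k$ into three parts.

- The nodes in $\mathcal C\cup\{0\}$ contribute at most $K/16$, by $\mathcal E_2$.
- The late entries of the other workers contribute at most $K/16$, by $\mathcal E_3$.
- The early entries read by any other worker $i$ contribute $\Phi_i(Y)$ minus its unread part, which is at most $K/(8w)$.

The total is at most $K/4$, which is incompatible with (7). This proves (6). □

## 4. STEERING GUARANTEES

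**Theorem 4.1.** *Consider any $(\epsilon,\delta)$-successful algorithm satisfying (2). There are an instance, a set of $\alpha w$ Byzantines, $J$ keys, and disjoint sets $\Omega_0,\dots,\Omega_J$ of $\epsilon$-stationary points such that the honest run ends in $\Omega_0$ and the run attacked with key $m$ ends in $\Omega_m$. Each of these events has probability at least*

$$1-12(1-\alpha)^h-60\delta .$$

*Moreover, either one of the following can be arranged.*

*(a) The dimension is $O(\ell L\Delta/\epsilon)$.*

*(b) The dimension is $\ell e^{O(L\Delta/\epsilon)}$, all $\epsilon$-stationary points have norm at most $6\sqrt{\Delta/L}$, and the sets $\Omega_m$ are at mutual distance at least $\frac19\sqrt{\Delta/L}$.*

*Proof.* For (a), take $N=K$, and let $\nu_x$ be the point mass at the word whose $k$-th letter maximizes $z_{k,j}$, with ties broken in a fixed order. For (b), take $N=3K$ and $\nu_x=K^{-1}\sum_{n=K+1}^{2K}\nu_{x,n}$. In both cases, Lemma 3.1(b) shows that $\nu_x$ is supported on admissible words whenever $x$ is stationary and tame.

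Draw $2J$ keys independently given $(u,\theta,B)$. Let $\mathcal M_m$ be the set of words marked by key $m$ and by no other key. Let $\mathcal M_0$ be the set of words marked by no key. These sets are disjoint, and hence so are the sets

$$\Omega_m=\{x\text{ stationary}:\ \nu_x(\mathcal M_m)\ge2/3\}.$$

Consider the run attacked with key $m$, and draw $Y\sim\nu_{\tilde x}$. Averaged over that key, the run is honest. So $\tilde x$ is stationary and tame with probability at least $1-2\delta$. We apply Lemma 3.3(b) to key $m$ and Lemma 3.3(a) to the other keys, and obtain

$$\mathbb P(\tilde x\text{ is not stationary, or }Y\notin\mathcal M_m)\le4\delta+(1-\alpha)^h+2w\beta+2Jw\beta\le\zeta,$$

where $\zeta=5\delta+(1-\alpha)^h$. By success and Lemma 3.3(a), the same bound holds for the honest run with $m=0$.

If $\tilde x\notin\Omega_m$, the displayed event has conditional probability at least $1/3$. Thus $\mathbb P(\tilde x\notin\Omega_m)\le3\zeta$ in run $m$. Let $e_m$ be this probability conditioned on $u,\theta,B$ and all the keys. Some realization satisfies

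$$e_0+\frac1{2J}\sum_{m=1}^{2J}e_m\le6\zeta.$$

Fix that realization. At least $J$ keys have $e_m\le12\zeta$, and we keep $J$ of them. This proves the probability bound. The dimension in (a) is $6KD$.

For (b), let $x\in\Omega_m$ and $x'\in\Omega_{m'}$ with $m\ne m'$. On each level, the vectors $(z_b)$ of both points have norm at least $1$. Normalization is $1$-Lipschitz on such vectors, and the map $x^k\mapsto(z_b)$ is also $1$-Lipschitz. Hence

$$\frac13\le\nu_x(\mathcal M_m)-\nu_{x'}(\mathcal M_m)\le\frac2K\sum_{k=2K+1}^{3K}\|x^k-x'^k\|\le\frac{2\|x-x'\|}{\sqrt K}.$$

So $\|x-x'\|\ge\sqrt K/6$, while stationary points have norm at most $3\sqrt{3K}$. The claim follows on rescaling, since $\Delta/(2L)\le\lambda^2K\le\Delta/L$. □

The next result shows that the Byzantines' choice can be much worse than the honest outcome, as measured by $f$ itself.

**Theorem 4.2.** *Consider any $(\epsilon,\delta)$-successful algorithm satisfying (2) with $J=1$, and suppose that $\alpha h\ge\log(T/\delta)$. There are an instance of dimension $\ell e^{O(L\Delta/\epsilon)}$ with $\Gamma:=f(0)-\inf f\asymp\Delta$, a set of $\alpha w$ Byzantines, and a key, such that each of the following has probability at least $1-14\delta$.*

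- *The honest run returns an $\epsilon$-stationary point with $f(0)-f(\tilde x)\ge0.99\,\Gamma$.*
- *The attacked run returns an $\epsilon$-stationary point with $f(0)-f(\tilde x)\le0.01\,\Gamma$.*

*Proof.* Take $N=400K$. Draw one key, and let $\mathcal M$ be the set of words it marks. Because $\mathcal M$ now depends on the key, we compare $F_s^{\mathcal M}$ with the two functions $F_s^\emptyset$ and $F_s^{\Sigma^K}$, which do not.

Near a point with $a_{3K}=0$, all three functions agree. Near any other point, $F_s^{\mathcal M}$ agrees with $F_s^\emptyset$ if $\nu_{x,2K}(\mathcal M)<1/3$, and with $F_s^{\Sigma^K}$ if $\nu_{x,2K}(\mathcal M)>2/3$. We couple runs by using the same tapes and coins.

*Honest run.* Run the algorithm on $F_s^\emptyset$. By Lemma 3.3(a) with $Y\sim\nu_{x_t,2K}$, each event $\nu_{x_t,2K}(\mathcal M)\ge1/3$ has probability at most $3w\beta$. So, with probability at least $1-2\delta$, none of these $T+1$ events occurs and $\tilde x$ is stationary. The run is then also the run on $F_s^{\mathcal M}$, its output is stationary for $F^{\mathcal M}$, and Lemma 3.1 gives

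$$F^{\mathcal M}(\tilde x)\le-0.996N+1.\tag{8}$$

*Attacked run.* Run the algorithm under attack on $F_s^{\Sigma^K}$. With probability at least $1-4\delta$, all its points are tame, $\tilde x$ is stationary and $\mathcal E$ holds.

If $x_t$ is tame and $a_{3K}>0$, then $Y\sim\nu_{x_t,2K}$ is admissible. By Lemma 3.3(b), the probability that $\mathcal E$ holds and some such point has $\nu_{x_t,2K}(\mathcal M)\le2/3$ is at most

$$3(T+1)\big((1-\alpha)^h+2w\beta\big)\le8\delta.$$

Hence, with probability at least $1-12\delta$, this is also the attacked run on $F_s^{\mathcal M}$, and its output is tame and stationary for $F^{\mathcal M}$. At a tame point, every bonus level has $U_k\ge0$. Therefore

$$F^{\mathcal M}(\tilde x)\ge-3K-1.\tag{9}$$

Fix $u,\theta,B$ and the key so that the two conditional failure probabilities sum to at most $14\delta<1$. By (8) and Lemma 3.1(a), $-\inf F^{\mathcal M}$ lies between $0.996N-1$ and $N+1$. Since $N=400K$ and $K$ is large, (8) and (9) give the two claims. □

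The threshold $1/\alpha$ in these theorems is tight up to logarithmic factors.

**Proposition 4.3.** *Let $h\in[w]$ and $v^2/\epsilon\ge h$. There is an $(\epsilon,\delta)$-successful algorithm with $T=\lceil8T_1/(h\delta^2)\rceil$ for which no attack changes the probability of any set of outputs by more than $\alpha h$.*

*Proof.* Choose $h$ workers at random. Run SGD from $0$ on their average gradient, with step size $\eta=\delta\epsilon h/(2Lv^2)\le1/L$, and return a uniformly random iterate among $x_0,\dots,x_{T-1}$. The standard bound [17] for the honest run is

$$\mathbb E\|\nabla f(\tilde x)\|^2\le\frac{2\Delta}{\eta T}+\frac{L\eta v^2}h\le\delta\epsilon,$$

and Markov's inequality gives success. An attack has an effect only if the committee contains a Byzantine, which happens with probability at most $\alpha h$. □

We can now answer the question about the rate (1).

**Corollary.** *Fix $L,\Delta,v,\delta$ and exponents $0<a<1$ and $b\ge4$. Let $\alpha w=\lceil w^{1-a}\rceil$ and $\epsilon=w^{-b}$. For large $w$, every $(\epsilon,\delta)$-successful algorithm with the dimension-independent rate (1) is subject to Theorem 4.2, and to Theorem 4.1 with $J=2^w$ and probability $1-60\delta-o(1)$.*

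*Proof.* Condition (2) holds with $h=\lfloor\min\{w,w^{2a}\}/\mathrm{polylog}(w)\rfloor$. Then $\alpha h\ge w^{\min\{a,1-a\}}/\mathrm{polylog}(w)$, whereas $\log(T/\delta)=O(\log w)$. □

## 5. CONCLUSION

An FC can reach a stationary point with a speedup of about $\min\{w,\alpha^{-2}\}$, but it keeps control over which point it reaches only up to a speedup of about $1/\alpha$. One trusted gradient per iteration does not move this threshold.

Our instances are worst-case constructions, and the statements about distance and objective value use exponential dimension. It remains open whether those statements hold in polynomial dimension, and whether the logarithmic factors and the smallness conditions on $\epsilon$ in (2) can be removed.
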